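# A Forward Process with a Polynomially Lipschitz Probability Flow for All Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathwise analyses of diffusion samplers rest on the tangent process, the derivative of the reverse flow with respect to its starting point. For data that are only known to be bounded, its worst-case size is exponential in the inverse noise variance. We show that the forward process can be designed to remove this exponential. Our process first moves each data point by at most $\epsilon$ in root mean square, using a kernel that does not depend on the data distribution. It then adds Gaussian noise to $b$ coordinates at a time. For every distribution on the unit ball of $\mathbb R^d$, the probability flow is $(d/\epsilon)^{O(b)}$-bi-Lipschitz, on all of $\mathbb R^d$ and between any two times. For $b=1$, the deterministic Euler sampler therefore has polynomial complexity in $W_2$, provided the learned velocity is uniformly accurate, or is $L^2$-accurate and lies in an explicit class containing the true velocity.

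The dependence on $b$ is necessary. For $b\ge5$ and every data-independent perturbation of size $\epsilon$, some distribution on a line segment forces a worst-case tangent of at least $\frac12(c/(b^6\epsilon))^{b-4}$. For the usual isotropic process, the best exponent of $1/\epsilon$ thus lies between $d-4$ and $d+2$. Finally, for every regular data-independent forward process, Grönwall's inequality with a distribution-free Lipschitz constant gives only a bound exponential in $d$.

## 1 Introduction

A diffusion model fixes a forward process that turns data into noise and learns to undo it. When it is undone by the probability flow ODE (PFODE), the sample is a deterministic function of a Gaussian seed (Song et al., 2021). The derivative of this flow is the tangent process. It governs how score and discretization errors grow, and it gives the Lipschitz constant of the function that a consistency model has to learn (Song et al., 2023).

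Anonymous (n.d.) studies this object for a variance exploding SDE (VESDE) with a small drift, building on De Bortoli (2022). The manifold hypothesis there means that the data have compact support of diameter $R$. Lemma 2 of that work bounds the tangent process by roughly $\exp(R^2/2\sigma^2)$ at noise level $\sigma$, and its PFODE guarantee inherits this factor. Its Corollary 3 avoids the factor only by assuming a Hessian bound on the smoothed data density. A polynomial guarantee for the PFODE with an approximate score is left open.

A sharper estimate cannot help, because two-point data already produce an exponential tangent process (Section 6.2). A scalar linear drift cannot help either, because it only rescales space and time. This suggests applying the other idea of that work, redesigning the forward process, to the tangent process itself:

*Is there a single forward process, chosen without seeing the data, whose probability flow has a polynomially bounded tangent process for every bounded data distribution?*

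We construct one. We keep the linear SDE of Anonymous (n.d.), but make its coefficient a diagonal matrix, so that blocks of coordinates are noised in turn. We also replace early stopping by a *gated perturbation* of the data. The gates ensure that, along any trajectory, at most one block is sensitive to the blocks generated before it. Sensitivities therefore cannot multiply from block to block. For data in the unit ball and perturbation size $\epsilon$, our results are as follows.

1. With blocks of size $b$, the tangent process and its inverse are at most $(d/\epsilon)^{Cb}$ everywhere (Theorem 1). For $b=1$ this is polynomial in all parameters.
2. For $b=1$, the Euler sampler has polynomial $W_2$ complexity without a corrector. This holds under uniform velocity error, and under $L^2$ error for estimators in an explicit class (Corollary 1).
3. No data-independent perturbation gives a worst-case exponent of $1/\epsilon$ below $b-4$, even for one-dimensional data (Theorem 2). Among block schedules, a polynomial of fixed degree is thus attainable exactly when the block size is bounded.
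4. Two natural alternatives fail. Replacing the Gaussian by another smooth, positive, symmetric noise density leaves an exponent of at least $d-1$ (Proposition 1). A distribution-free Lipschitz bound on the velocity cannot give a polynomial guarantee for any regular data-independent forward process (Theorem 3).

## 2 Related Work

**Analyses for the probability flow ODE.** Polynomial guarantees in total variation are known with a stochastic corrector (Chen et al., 2023) or with control of the Jacobian of the score error (Li et al., 2024). They do not bound the Lipschitz constant of the flow. The Wasserstein bounds of Benton et al. (2024) use Grönwall's inequality and a regularity assumption on the data. Zhou (2026) shows that small estimation error alone does not guarantee Wasserstein convergence. Our Corollary 1 follows the tangent method of De Bortoli (2022) and Anonymous (n.d.), with Theorem 1 as the new input.

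**Lipschitz properties of flow maps.** The isotropic probability flow is the heat flow map of Kim and Milman (2012). Mikulincer and Shenfeld (2023) bound its Lipschitz constant for Gaussian smoothings of bounded distributions, with exponential dependence on $R^2/\sigma^2$. Other bounds assume perturbations of log-concavity (Brigati and Pedrotti, 2024; Stéphanovitch, 2026). Lipschitz continuity of the flow map is a hypothesis in stability theory (Chewi et al., 2026) and in analyses of consistency models (Lyu et al., 2024). Salmona et al. (2022) show that separated modes force large Lipschitz constants, and Sarkar (2026) computes the amplification between two Gaussian modes.

Approximate Lipschitz generators also exist for other reasons, for example entropic transport maps (Divol et al., 2024). These require solving a transport problem for the given data. To our knowledge, no fixed forward process was known to have a flow whose Lipschitz constant is polynomial in both $d$ and $1/\epsilon$ for all bounded data.

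**Sequential noising.** Noising coordinates at different times is an established idea (Ruhe et al., 2024; Chen et al., 2024). For $b=1$ the model is autoregressive, and its flow map is the triangular map of Rosenblatt (1952) and Knothe (1957). Spreading a data point over a grid cell is dequantization (Theis et al., 2016). The new part of our construction is the system of nested gates.

## 3 The Block Forward Process for Diffusion Models

We use the manifold hypothesis in the same weak form as the source.

**Assumption 1.** *The data distribution $\mu$ is supported on the closed unit ball $\mathbb B\subset\mathbb R^d$.*

### 3.1 The Forward Process

Fix $0<\epsilon\le1/2$. An *$\epsilon$-perturbation* is a Markov kernel $K$ from $\mathbb B$ to $\mathbb R^d$ such that

$$\int|z-x|^2K(x,\mathrm dz)\le\epsilon^2\qquad\text{for all }x\in\mathbb B.$$

Then $W_2(\mu K,\mu)\le\epsilon$. Early stopping is the case of a Gaussian kernel. We always choose $K$ before $\mu$, so it acts as a data augmentation.

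Let $d=mb$ and write $y=(y_1,\dots,y_m)$ with $y_l\in\mathbb R^b$. Let $\Pi_l$ be the projection onto block $l$. The forward process is

$$\mathrm d\mathbf X_t=-\beta_t\mathbf X_t\,\mathrm dt+\sqrt{2\beta_t}\,\mathrm d\mathbf B_t,\qquad \mathbf X_0\sim\mu K,\tag{1}$$

where $\beta_t=\Pi_l/(m-l+1-t)$ for $t\in[m-l,m-l+1)$. The blocks are erased in the order $m,m-1,\dots,1$.

This is Eq. (1) of Anonymous (n.d.) with a matrix coefficient and $\tau=1$. For data in a ball of radius $R$ and any terminal variance $\tau\ge R^2$, divide all lengths by $\sqrt\tau$. The choice $b=d$ gives the isotropic process of that work, up to a change of time.

### 3.2 The Reverse Process

Write reverse time as $s=m-t=l-1+\alpha$ with $\alpha\in[0,1]$, and call this interval *phase $l$*. The marginal $\rho_s$ is the law of

$$\big(X_1,\dots,X_{l-1},\ \alpha X_l+\sqrt{1-\alpha^2}\,Z_l,\ Z_{l+1},\dots,Z_m\big),$$

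where $X\sim\mu K$ and $Z\sim\mathcal N(0,\mathbf I)$ are independent. Thus $\rho_0=\mathcal N(0,\mathbf I)$ exactly, and $\rho_m=\mu K$. In phase $l$, the PFODE is

$$\frac{\mathrm d\mathbf Y_s}{\mathrm ds}=v_s(\mathbf Y_s),\qquad v_s(y)=\frac1\alpha\Pi_l\big(y+\nabla\log\rho_s(y)\big).\tag{2}$$

Let $\mathbf Y^x_{s,t}$ be the solution at time $t$ started from $x$ at time $s$. We study

$$\mathcal T=\sup_{x\in\mathbb R^d}\ \sup_{0\le s\le t\le m}\|\nabla\mathbf Y^x_{s,t}\|,$$

and set $\mathcal T=\infty$ if (2) does not define a differentiable flow.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standard Gaussian measure is $\gamma$, with density $\phi$. The letters $C,c>0$ denote universal constants that may change from line to line. We set $y_{<l}=(y_1,\dots,y_{l-1})$ and

$$M_\alpha f(y)=\mathbb Ef\big(\alpha y+\sqrt{1-\alpha^2}\,Z\big).$$

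## 4 The Polynomial Guarantee for the Tangent Process

### 4.1 The Gated Perturbation

Set

$$h=\frac1{\lceil4\sqrt d/\epsilon\rceil},\qquad \delta=\frac{\epsilon^2}{8d^2},\qquad e^\lambda=\frac4\delta\Big(\frac5h\Big)^b,\qquad w=\begin{cases}h/(32d),&m=1,\\ h\delta/(32d),&m\ge2.\end{cases}$$

Tile $[-1,1]^b$ by grid cubes of side $h$, called *cells*. Let $Q(z)$ be the cell containing $z$, with a fixed rule for ties. The *margin* $\operatorname{mar}(t)$ of a real number is its distance to $h\mathbb Z\cup\{|t|\ge1\}$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0\le j\le m$, put $\psi_j(t)=\psi(\operatorname{mar}(t)/w-j)$. These functions are smooth because $(m+1)w<h/2$.

For each cell, define a plateau function and a probability density with respect to $\gamma$:

$$\chi_Q(z)=\mathbf 1_Q(z)\prod_{i=1}^b\psi_0(z^i),\qquad k_Q=\frac{e^{\lambda\chi_Q}}{a_Q},\qquad a_Q=\int e^{\lambda\chi_Q}\,\mathrm d\gamma.$$

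The *gates* are $g_1=1$ and

$$g_l(y)=\prod_{j<l}\prod_{i=1}^b\psi_l(y_j^i).$$

The gated perturbation is

$$K(x,\mathrm dy)=\prod_{l=1}^m\Big[1-g_l(y)+g_l(y)\,k_{Q(x_l)}(y_l)\Big]\,\gamma(\mathrm dy).\tag{3}$$

It is sampled one block at a time. With probability $g_l$, block $l$ is drawn from a density concentrated on the cell of $x_l$. Otherwise it is pure noise.

The margin required to open a gate increases with $l$. If $g_l(y)>0$, then every coordinate of $y_{<l}$ has margin greater than $lw$. Hence

$$g_l(y)>0\quad\Longrightarrow\quad g_j\equiv1\text{ near }y\text{ for every }j<l.\tag{4}$$

**Lemma 1.** *The kernel (3) is an $\epsilon$-perturbation.*

We next describe the velocity. For $g\in[0,1]$ and a probability vector $\pi$ on the cells, let

$$f^{g,\pi}=1-g+g\sum_Q\pi(Q)k_Q,\qquad V_\alpha(z;g,\pi)=\frac{M_\alpha\nabla f^{g,\pi}(z)}{M_\alpha f^{g,\pi}(z)}.\tag{5}$$

A *table* $P$ assigns a probability vector $P_l(\cdot\mid Q_1,\dots,Q_{l-1})$ on the cells to each $l$ and each sequence of $l-1$ cells. Define $v^P$ to act, in phase $l$, only on block $l$, with value

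$$V_\alpha\big(y_l;\ g_l(y),\ P_l(\cdot\mid Q(y_1),\dots,Q(y_{l-1}))\big).\tag{6}$$

This value is understood to be zero where $g_l(y)=0$.

**Lemma 2.** *Each $v^P$ is bounded and smooth in $y$. Under Assumption 1 and with the kernel (3), the velocity (2) equals $v^P$ for some table $P$.*

**Theorem 1.** *For every table $P$, all $x\in\mathbb R^d$ and all $0\le s\le t\le m$, the flow of $v^P$ satisfies*

$$\|\nabla\mathbf Y^x_{s,t}\|\le(d/\epsilon)^{Cb},\qquad\|(\nabla\mathbf Y^x_{s,t})^{-1}\|\le(d/\epsilon)^{Cb}.$$

*In particular, with the kernel (3) and for every $\mu$ satisfying Assumption 1:*

*(1) if $b=1$, then $\mathcal T\le(d/\epsilon)^C$;*

*(2) if $b=d$, then $\mathcal T\le\big(Cd^5\log(d/\epsilon)\big)^{d/2}\,\epsilon^{-d-2}$.*

The data need not have a density, a convex support or a bounded Hessian, and no seeds are excluded. Taking $t=m$ shows that for $b=1$ the consistency function $x\mapsto\mathbf Y^x_{s,m}$ is polynomially Lipschitz.

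### 4.2 The Discussion on the Proof

The first step concerns a single block.

**Lemma 3.** *Let $f$ be a smooth probability density with respect to $\gamma$ on $\mathbb R^b$. Suppose that $f\ge f_\infty>0$, that $f=f_\infty$ outside the ball of radius $\sqrt b$, and that $\nabla^2\log f\succeq-H\mathbf I$ with $H\ge1$. Let $T$ be the flow of $M_\alpha\nabla f/M_\alpha f$ between times $0\le\alpha\le\alpha'\le1$. Then, everywhere,*

$$\|\nabla T\|\le f_\infty^{-1}(CH)^{b/2},\qquad\|(\nabla T)^{-1}\|\le\sqrt{eH}.$$

We do not integrate the largest Hessian eigenvalue. Conservation of mass gives the determinant of $\nabla T$ exactly, and a lower bound on the Hessian limits how much each direction can contract. Together these facts limit how much one direction can expand.

The second step combines the blocks. For a general triangular flow, a change in one block affects the next, and such effects can multiply over all $m$ blocks. By (4), at most one gate has a nonzero gradient at any point. The Jacobian is therefore block diagonal up to one rank-one term, whatever the value of $m$.

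## 5 The Polynomial Complexity with Reverse PFODE

Use the kernel (3), and let $\widehat v$ be an estimate of $v$. With $N$ steps per phase, the Euler sampler is

$$\widehat{\mathbf Y}_{k+1}=\widehat{\mathbf Y}_k+\tfrac1N\widehat v_{k/N}(\widehat{\mathbf Y}_k),\qquad\widehat{\mathbf Y}_0=Z\sim\gamma,\qquad0\le k<mN.$$

At integer times we use the velocity of the phase that begins there. By (2), the velocity error is the score error on the active block, weighted by $1/\alpha$.

**Assumption 2 (Approximate velocity).** *For some $\epsilon_{\rm sc}\le1$, one of the following holds.*

*(a) $|\widehat v_{k/N}(y)-v_{k/N}(y)|\le\epsilon_{\rm sc}$ for all $k$ and $y$.*

*(b) $\widehat v=v^{\widehat P}$ for some table $\widehat P$, and $\int_0^m\mathbb E_{\rho_s}|\widehat v_s-v_s|^2\,\mathrm ds\le\epsilon_{\rm sc}^2$.*

The class in (b) contains the true velocity for every $\mu$, by Lemma 2. The table may be any function of the earlier cells, such as a network with a softmax output. For $b=1$ it has $2/h$ outputs.

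**Corollary 1.** *Under Assumptions 1 and 2,*

$$\big(\mathbb E|\widehat{\mathbf Y}_{mN}-\mathbf Y^Z_{0,m}|^2\big)^{1/2}\le(d/\epsilon)^{Cb}\big(\epsilon_{\rm sc}+1/N\big).$$

*In particular, for $b=1$ there is a universal $C'$ such that $\epsilon_{\rm sc}\le(\epsilon/d)^{C'}$ and $N\ge(d/\epsilon)^{C'}$ imply $W_2(\operatorname{Law}(\widehat{\mathbf Y}_{mN}),\mu)\le2\epsilon$.*

The first bound compares the two samplers at the same seed, which is stronger than comparing their laws.

**Remark 1.** Corollary 1 gives a polynomial PFODE guarantee of the kind sought by Anonymous (n.d.), but for the redesigned process. It does not apply to the unmodified isotropic process. It also does not cover an arbitrary estimator that is only $L^2$-accurate.

## 6 The Lower Bounds for Forward Process Design

### 6.1 The Cost of Noising Many Coordinates at Once

One might hope that a better perturbation would make the isotropic process polynomial as well. No such perturbation exists.

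**Theorem 2.** *Let $b\ge5$ and let $K$ be any $\epsilon$-perturbation. There is a distribution $\mu$ supported on a line segment in $\mathbb B$ such that the process (1) has*

$$\mathcal T\ge\frac12\Big(\frac c{b^6\epsilon}\Big)^{b-4}.$$

For $b\ge5$ and $\epsilon\le d^{-C}$, Theorems 1 and 2 give

$$\log\ \inf_K\ \sup_\mu\ \mathcal T=\Theta\big(b\log(1/\epsilon)\big).$$

For the isotropic process in a fixed dimension $d\ge5$, the optimal exponent of $1/\epsilon$ lies between $d-4$ and $d+2$. The hard data have intrinsic dimension one, so low-dimensional support does not improve this exponent.

The proof uses the density proportional to $|r|^{b-3}$ on a random segment. Near the centre of the segment, the posterior has two modes at every small noise level, so the flow keeps expanding. A perturbation could stop this by placing enough mass near the centre. It does not know where the centre is, however, and mass spread over $b$ dimensions is too thin to compete.

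### 6.2 Other Additive Noises

Another approach is to change the law of the noise, as in flow matching with a general prior (Lipman et al., 2023) or in Poisson flows (Xu et al., 2023). Let $\xi$ have density $\nu$ and be independent of the data $X$. Consider

$$\frac{\mathrm dy}{\mathrm d\sigma}=\mathbb E[\xi\mid X+\sigma\xi=y].$$

**Proposition 1.** *Let $\nu$ be an even, positive, $C^2$ density on $\mathbb R^d$, scaled so that $|\xi|$ has median $1$. There is $a\in\mathbb B$ such that, for $X$ uniform on $\{a,-a\}$, the flow from $\sigma=1$ to $\sigma=\epsilon$ has derivative of norm at least $\frac12\epsilon^{1-d}$ at the origin.*

The proof gives the exact expansion factor $(\sigma'/\sigma)\,\nu(a/\sigma)/\nu(a/\sigma')$ between levels $\sigma>\sigma'$. For a Gaussian $\nu$, this is exponential in $|a|^2/\sigma'^2$. The exponential in the source's tangent lemma is therefore real.

### 6.3 The Barrier for Grönwall Arguments

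We finally allow any data-independent process in any dimension $D$. It is described by positive probability densities $p_t(\cdot\mid x)$ and vector fields $u_t(\cdot\mid x)$ on $\mathbb R^D$, for $t\in[0,1]$ and $x\in\mathbb B$, with $\partial_tp+\nabla\cdot(pu)=0$. We call it *regular* if:

- $p$ is continuous in $t$;
- $p$ and $u$ are $C^1$ in $(t,y)$ on each of finitely many closed intervals covering $[0,1]$;
- $|u_t(y\mid x)|\le C_x(1+|y|)$ for some finite $C_x$.

Its probability flow has velocity

$$v^\mu_t(y)=\frac{\int u_t(y\mid x)\,p_t(y\mid x)\,\mu(\mathrm dx)}{\int p_t(y\mid x)\,\mu(\mathrm dx)}.$$

Let $L_t$ be the supremum of $\|\nabla v_t^\mu(y)\|$ over all $y$ and all $\mu$ on $\mathbb B$ with at most two atoms.

**Theorem 3.** *Consider a regular process. Suppose there are a law $\pi$ and a decoder $\mathcal D$ such that, for all $x\in\mathbb B$,*

$$\mathrm{KL}(p_0(\cdot\mid x)\,\|\,\pi)\le1,\qquad\int|\mathcal D(y)-x|^2p_1(y\mid x)\,\mathrm dy\le\epsilon^2.$$

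*Then*

$$\int_0^1L_t\,\mathrm dt\ge\frac3{16}\,d\log\frac1{4\epsilon}-\frac12.$$

For $\epsilon\le1/8$, the Grönwall bound $\exp\int L_t\,\mathrm dt$ is thus exponential in $d$ for every such process. This includes our process with $b=1$, whose actual tangent process is polynomial.

## 7 Conclusion

The exponential tangent process on bounded data can be removed by changing the forward process. A gated perturbation followed by coordinatewise Gaussian noising gives a polynomially bi-Lipschitz probability flow for all bounded data. Within block schedules, sequential noising is necessary for this: the best exponent of $1/\epsilon$ grows linearly in the block size.

**Future Work.** We have not optimized the degree of the polynomial, and we make no empirical claims. Theorem 2 concerns the worst starting point, and it does not cover general matrix schedules or nonlinear drifts. We also leave open the corresponding bounds for the reverse SDE.

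## References

Anonymous. The convergence of variance exploding diffusion models under the manifold hypothesis. Manuscript under double-blind review, n.d.

J. Benton, G. Deligiannidis, and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.

G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

B. Chen, D. Martí Monsó, Y. Du, M. Simchowitz, R. Tedrake, and V. Sitzmann. Diffusion forcing: Next-token prediction meets full-sequence diffusion. *NeurIPS*, 2024.

S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu, and A. Salim. The probability flow ODE is provably fast. *NeurIPS*, 2023.

S. Chewi, K. Eichinger, and A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383, 2026.

V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. *TMLR*, 2022.

V. Divol, J. Niles-Weed, and A.-A. Pooladian. Tight stability bounds for entropic Brenier maps. Preprint, 2024.

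D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 1957.

G. Li, Y. Wei, Y. Chi, and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. Preprint, 2024.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

J. Lyu, Z. Chen, and S. Feng. Sampling is as easy as keeping the consistency: Convergence guarantee for consistency models. *ICML*, 2024.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.

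D. Ruhe, J. Heek, T. Salimans, and E. Hoogeboom. Rolling diffusion models. *ICML*, 2024.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

K. Sarkar. Score shocks: The Burgers equation structure of diffusion generative models. arXiv:2604.07404, 2026.

Y. Song, P. Dhariwal, M. Chen, and I. Sutskever. Consistency models. *ICML*, 2023.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

L. Theis, A. van den Oord, and M. Bethge. A note on the evaluation of generative models. *ICLR*, 2016.

Y. Xu, Z. Liu, Y. Tian, S. Tong, M. Tegmark, and T. Jaakkola. PFGM++: Unlocking the potential of physics-inspired generative models. *ICML*, 2023.

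Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

# Appendix

## A The Proofs for the Gated Perturbation

We first record some estimates. Call a point of a cell *deep* if all its margins are at least $(m+1)w$. At deep points of $Q$ we have $\chi_Q=1$.

The one-dimensional Gaussian density lies between $1/5$ and $2/5$ on $[-1,1]$. Hence $(h/5)^b\le\gamma(Q)\le(2h/5)^b$. A union bound over coordinates shows that the non-deep part of $Q$ has relative $\gamma$-measure at most

$$4b(m+1)w/h\le8dw/h\le1/4.\tag{7}$$

Therefore

$$\frac2\delta\le a_Q\le1+e^\lambda\gamma(Q)\le\frac{5\cdot2^b}\delta.\tag{8}$$

Differentiating $\lambda\chi_Q$ gives

$$|\nabla\log k_Q|\le G:=C\lambda\sqrt b/w,\qquad\|\nabla^2\log k_Q\|\le H:=C\lambda b/w^2,$$

where we take $H\ge1$. The Hessian of the logarithm of a positive mixture is a weighted average of the component Hessians plus a covariance matrix. Lower bounds on log-Hessians therefore pass to mixtures. With $f_*=\delta/(5\cdot2^b)$, every $f=f^{g,\pi}$ satisfies

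$$f_*\le f\le e^\lambda,\qquad|\nabla f|\le Gf,\qquad\nabla^2\log f\succeq-H\mathbf I.\tag{9}$$

Moreover, $f$ equals its minimum outside $[-1,1]^b$. Since $d/\epsilon\ge2$, the parameter choices give

$$\lambda\le Cb\log(d/\epsilon),\qquad G,\ H,\ 1/w\le(d/\epsilon)^C,\qquad e^\lambda,\ 1/f_*\le(d/\epsilon)^{Cb}.\tag{10}$$

**Proof of Lemma 1.** Factor $l$ in (3) depends only on $y_1,\dots,y_l$ and integrates to one in $y_l$. So (3) is a Markov kernel.

Say that block $l<m$ *succeeds* if it is a deep point of $Q(x_l)$. Block $m$ succeeds if it lies in $Q(x_m)$. If all blocks before $l$ succeed, then $g_l=1$, and $y_l$ has law $k_Q\gamma$ with $Q=Q(x_l)$.

By (8), this law gives mass at most $\delta/2$ to the complement of $Q$. If $m\ge2$, the middle term of (7) equals $\delta/4$. The mass of the non-deep part is then at most the ratio of the Gaussian measures of the non-deep and deep parts, which is at most $\delta/2$. Hence the event $E_l$ that the first failure occurs at block $l$ has probability at most $\delta$.

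The law $k_Q\gamma$ is the sum of $\gamma/a_Q$ and a positive measure on $[-1,1]^b$. This gives $\mathbb E[|y_l|^2;E_l]\le2b\delta$. It also shows that every block has conditional second moment at most $b$, given any earlier blocks. Successful blocks have squared norm at most $b$. Thus $\mathbb E[|y|^2;E_l]\le2d\delta$.

If all blocks succeed, then $|y-x|^2\le dh^2$. Otherwise we use $|y-x|^2\le2|y|^2+2$. Altogether,

$$\mathbb E|y-x|^2\le dh^2+m(4d+2)\delta\le\frac{\epsilon^2}{16}+\frac{3\epsilon^2}4\le\epsilon^2.\qquad\blacksquare$$

**Proof of Lemma 2.** By (9), $|V_\alpha|\le G$. On the closure of $\{g_l>0\}$, all coordinates of $y_{<l}$ have margin at least $lw$. Their cells are therefore locally constant, and (6) is smooth there. Off this closure, (6) vanishes.

Now disintegrate $\mu K$. Given $y_{<l}$, the density of $y_l$ with respect to $\gamma$ is $f=f^{g_l(y),\pi}$, where $\pi$ is the posterior law of $Q(x_l)$.

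Suppose $g_l(y)>0$. For each $j<l$ we then have $g_j(y)=1$ and $\chi_Q(y_j)=\mathbf 1\{Q=Q(y_j)\}$. The likelihood of $y_{<l}$ is consequently

$$\prod_{j<l}\frac{\exp\big(\lambda\mathbf 1\{Q(x_j)=Q(y_j)\}\big)}{a_{Q(x_j)}}.$$

It depends on $y_{<l}$ only through its cells, so the posteriors $\pi$ form a table.

Under $\rho_s$, the conditional density of block $l$ is $M_\alpha f$, and the later blocks are independent Gaussians. Since $\nabla M_\alpha f=\alpha M_\alpha\nabla f$, equation (2) becomes (6). ∎

## B The Proof of the Tangent Bound

**Proof of Lemma 3.** Write $f_a=M_af$ and $V_a=a^{-1}\nabla\log f_a$. Formulas at $a=0$ and $a=1$ are understood by continuity. The flow transports $f_\alpha\gamma$ to $f_{\alpha'}\gamma$, so

$$\det\nabla T(y)=\frac{f_\alpha(y)\,\phi(y)}{f_{\alpha'}(T(y))\,\phi(T(y))}.\tag{11}$$

Put $\omega=\max\{1,H(1-\alpha^2)\}$.

*Step 1: contraction.* The function $f_a$ is a mixture of the functions $y\mapsto f(ay+\zeta)$. It is also a mixture of the functions $y\mapsto\exp(-|z-ay|^2/(2(1-a^2)))$. These two representations give

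$$\nabla V_a\succeq-a\min\{H,(1-a^2)^{-1}\}\,\mathbf I.$$

Substituting $u=1-a^2$,

$$\int_\alpha^1a\min\{H,(1-a^2)^{-1}\}\,\mathrm da=\frac12\int_0^{1-\alpha^2}\min\{H,1/u\}\,\mathrm du\le\frac{1+\log\omega}2.$$

Every singular value of $\nabla T$ is therefore at least $(e\omega)^{-1/2}$. Since $\omega\le H$, the bound on the inverse follows.

*Step 2: the density.* The maximum of $f$ is attained at some $z_*$ with $|z_*|^2\le b$, and $f(z)\ge f(z_*)e^{-H|z-z_*|^2/2}$. Integrating against $\gamma$ gives

$$f_\alpha\le\sup f\le e^{b/2}(2H)^{b/2}.$$

Next, $\int(f-f_\infty)\,\mathrm dz\le(2\pi)^{b/2}e^{b/2}(1-f_\infty)$. Bounding the Gaussian kernel of $M_\alpha$ by its maximum gives $f_\alpha\le e^{b/2}(1-\alpha^2)^{-b/2}$. Together, the two bounds yield

$$f_\alpha\le e^{b/2}(2H/\omega)^{b/2}.$$

*Step 3: the Gaussian ratio.* The function $f-f_\infty$ is nonnegative and supported in the ball of radius $\sqrt b$. Differentiating the Gaussian kernel therefore gives

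$$V_a(y)=\theta\,\frac{\bar z-ay}{1-a^2}\qquad\text{for some }\theta\in[0,1]\text{ and }|\bar z|\le\sqrt b.$$

Let $y$ be the starting point and $r=\max\{|y|,2\sqrt b\}$. While the trajectory has norm at least $r$, its norm can increase only when $a<\sqrt b/r\le1/2$. It then increases at speed at most $\frac43\sqrt b$. Hence $|T(y)|\le r+4b/(3r)$, and

$$|T(y)|^2\le r^2+4b\le|y|^2+8b.$$

Thus $\phi(y)/\phi(T(y))\le e^{4b}$.

Finally, $f_{\alpha'}\ge f_\infty$. Combining the three steps with (11),

$$\|\nabla T\|\le(e\omega)^{(b-1)/2}\det\nabla T\le f_\infty^{-1}(2e^{10}H)^{b/2}.\qquad\blacksquare$$

**Proof of Theorem 1.** Let $T(z;g,\pi)$ be the flow of (5) over any subinterval of $[0,1]$. By (9) and Lemma 3,

$$\|\nabla_zT\|\le\Lambda:=f_*^{-1}(CH)^{b/2},\qquad\|(\nabla_zT)^{-1}\|\le\sqrt{eH}.$$

With $\bar k=\sum_Q\pi(Q)k_Q$, differentiation of (5) gives

$$\partial_gV_\alpha=\frac{M_\alpha\nabla\bar k}{(M_\alpha f^{g,\pi})^2}.$$

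This has norm at most $Ge^\lambda f_*^{-2}$. Variation of constants then gives $|\partial_gT|\le\Lambda Ge^\lambda f_*^{-2}$.

Fix $s\le t$ and write $Y=\mathbf Y^x_{s,t}$. During phase $l$, the earlier blocks already have their final values. Therefore

$$Y_l=T^{(l)}\big(x_l;\ g_l(Y),\ P_l(\cdot\mid Q(Y_1),\dots,Q(Y_{l-1}))\big),$$

where $T^{(l)}$ is the block flow over the part of phase $l$ that lies in $[s,t]$. It is the identity if that part is empty or if $g_l(Y)=0$.

If $Y$ lies in the closure of $\{g_l>0\}$, the cells in this formula are locally constant. Differentiating gives

$$\mathrm dY_l=A_l\,\mathrm dx_l+u_l\,\langle\nabla g_l(Y),\mathrm dY\rangle,\qquad A_l=\nabla_zT^{(l)},\quad u_l=\partial_gT^{(l)}.\tag{12}$$

Otherwise $Y_l=x_l$ locally, and (12) holds with $A_l=\mathbf I$ and $u_l=0$.

Each gate is smooth and nonnegative, so $\nabla g_l(Y)\ne0$ implies $g_l(Y)>0$. By (4), all earlier gates then have zero gradient at $Y$. Hence at most one index $l$ has $\nabla g_l(Y)\ne0$.

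If there is no such index, the Jacobian is $A=\operatorname{diag}(A_1,\dots,A_m)$. Otherwise, let $\bar u\in\mathbb R^d$ be $u_l$ placed in block $l$. The gradient $\nabla g_l$ is supported on earlier blocks, so $\langle\nabla g_l,\bar u\rangle=0$. Equation (12) gives

$$\nabla\mathbf Y^x_{s,t}=(\mathbf I+\bar u\,\nabla g_l^\top)A,\qquad(\nabla\mathbf Y^x_{s,t})^{-1}=A^{-1}(\mathbf I-\bar u\,\nabla g_l^\top).$$

Since $|\nabla g_l|\le C\sqrt d/w$, both norms are at most

$$\max\{\Lambda,\sqrt{eH}\}\Big(1+C\Lambda Ge^\lambda f_*^{-2}\sqrt d/w\Big).$$

By (10), this is at most $(d/\epsilon)^{Cb}$.

If $b=d$, the only gate is $g_1=1$, so $\mathcal T\le\Lambda$. In this case $w\ge c\epsilon d^{-3/2}$, so $H\le Cd^5\epsilon^{-2}\log(d/\epsilon)$. Also $f_*^{-1}=40\cdot2^dd^2\epsilon^{-2}$. This proves part (2). ∎

## C The Proof of the Polynomial Complexity

**Proof of Corollary 1.** Write $B=(d/\epsilon)^{Cb}$, allowing $C$ to increase from line to line. The derivatives of $f^{g,\pi}$ up to order three are bounded by $B$, as is $1/f^{g,\pi}$. Gaussian integration by parts gives

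$$\partial_\alpha M_\alpha\varphi(z)=\langle z,M_\alpha\nabla\varphi(z)\rangle-\alpha M_\alpha\Delta\varphi(z).$$

Consequently,

$$|V_\alpha|+\|\nabla V_\alpha\|\le B,\qquad|\partial_\alpha V_\alpha(z)|\le B(1+|z|).$$

The gate and the probability vector stay constant within a phase. By Taylor's formula, one Euler step for any $v^P$, started at $y$, differs from the exact flow by at most $B(1+|y|)/N^2$.

*Case (a).* The iterates satisfy $|\widehat{\mathbf Y}_k|\le|Z|+m(G+1)$. Let $\Phi_k$ be the exact flow from time $k/N$ to time $m$. Then

$$\widehat{\mathbf Y}_{mN}-\mathbf Y^Z_{0,m}=\sum_{k=0}^{mN-1}\Big[\Phi_{k+1}(\widehat{\mathbf Y}_{k+1})-\Phi_{k+1}\big(\mathbf Y^{\widehat{\mathbf Y}_k}_{k/N,(k+1)/N}\big)\Big].$$

By Theorem 1, each term has norm at most $B(\epsilon_{\rm sc}/N+(1+|Z|)/N^2)$. Summing and taking the $L^2$ norm proves the bound.

*Case (b).* Let $\widehat\Phi_s$ be the exact flow of $v^{\widehat P}$ from time $s$ to time $m$. Theorem 1 applies to this flow. The argument of case (a), with zero velocity error, gives

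$$\|\widehat{\mathbf Y}_{mN}-\widehat\Phi_0(Z)\|_{L^2}\le B/N.$$

Let $\mathbf Y_s=\mathbf Y^Z_{0,s}$, which has law $\rho_s$. Differentiating $\widehat\Phi_s(\mathbf Y_s)$ gives the Alekseev–Gröbner identity

$$\mathbf Y_m-\widehat\Phi_0(Z)=\int_0^m\nabla\widehat\Phi_s(\mathbf Y_s)\,(v_s-\widehat v_s)(\mathbf Y_s)\,\mathrm ds.$$

Its $L^2$ norm is at most $B\sqrt m\,\epsilon_{\rm sc}$. The bound follows.

Finally, $\mathbf Y_m\sim\mu K$, and $W_2(\mu K,\mu)\le\epsilon$ by Lemma 1. ∎

## D The Proof of the Lower Bound for Block Schedules

Throughout this section, $b\ge5$, $p=b-3$ and $A=\int_{\mathbb R}|r|^pe^{-r^2/2}\,\mathrm dr$. Under the density $|r|^pe^{-r^2/2}/A$, the variable $r^2$ is chi-squared with $p+1$ degrees of freedom. In particular, $\mathbb Er^2=p+1$ and $\mathbb Er^4\le b^2$.

**Lemma 4.** *Let $\mathbf e$ be uniform on the unit sphere of $\mathbb R^b$, and let $\Psi(r)=\sup_{\Delta\in\mathbb R^b}\mathbb E\,e^{-|\Delta+r\mathbf e|^2/2}$. Then*

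$$\int_{\mathbb R}|r|^p\Psi(r)\,\mathrm dr\le(b+1)A.$$

**Proof.** The even moments of a coordinate of $\mathbf e$ are at most those of $\mathcal N(0,1/b)$. Hence $\mathbb Ee^{\langle z,\mathbf e\rangle}\le e^{|z|^2/(2b)}$, which gives $\Psi(r)\le e^{-r^2/2}$ for $r^2\le b$. This range contributes at most $A$.

The part of the unit sphere inside a ball of radius $t$ lies on the boundary of a convex subset of that ball. Surface area is monotone under inclusion of convex bodies, so this part has probability at most $t^{b-1}$. Therefore

$$\Psi(r)\le|r|^{1-b}\int_0^\infty t^be^{-t^2/2}\,\mathrm dt\le|r|^{1-b}\,\frac A2\,b^{3/2}.$$

The last step bounds the third absolute moment above by $(\mathbb Er^4)^{3/4}$. Since $p+1-b=-2$, the range $|r|>\sqrt b$ contributes at most $bA$. ∎

**Proof of Theorem 2.** We place the data in the first block and use only phase 1. The flow in that phase depends only on the first-block marginal of $\mu K$. Projecting $K$ onto that block gives an $\epsilon$-perturbation in $\mathbb R^b$, so we may work in $\mathbb R^b$.

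Let $\eta>0$ be a small universal constant and $C_1=C_1(\eta)$ a large one, both fixed below. Set

$$\sigma_1=\frac1{2b^2},\qquad\sigma_2=C_1b^{7/2}\epsilon.$$

If $\sigma_2\ge\sigma_1$, the theorem follows from $\mathcal T\ge1$, provided $c\le1/(2C_1)$. Assume $\sigma_2<\sigma_1$.

*Step 1: choosing the segment.* Let $y_0$ be uniform in the ball of radius $1/2$, and let $\mathbf e$ be an independent uniform unit vector. Put $x_r=y_0+r\mathbf e$. Let $\mu$ be the law of $x_r$, where $r$ has density proportional to $|r|^p$ on $[-1/b,1/b]$. Define the nondecreasing function

$$W(\sigma)=\int_{-1/b}^{1/b}|r|^p\int K(x_r,\mathrm dz)\,|z-x_r|\int_0^1e^{-|r\mathbf e+t(z-x_r)|^2/(2\sigma^2)}\,\mathrm dt\,\mathrm dr.$$

For fixed $r$ and $\mathbf e$, the density of $x_r$ is at most $(1+2/b)^b\le e^2$ times the uniform density on the ball of radius $1/2+1/b$. That uniform density does not depend on $\mathbf e$. We may therefore average over $\mathbf e$ with $x_r$ and $z$ fixed. Lemma 4 gives

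$$\mathbb EW(\sigma)\le e^2\epsilon\int|r|^p\Psi(r/\sigma)\,\mathrm dr\le e^2(b+1)A\,\epsilon\,\sigma^{p+1}.$$

Hence we can fix $y_0$ and $\mathbf e$ so that

$$\int_{\sigma_2}^\infty W(\sigma)\,\sigma^{-p-3}\,\mathrm d\sigma\le e^2(b+1)A\,\epsilon/\sigma_2.\tag{13}$$

*Step 2: rescaling the flow.* By Tweedie's formula, the velocity in phase 1 is $(\mathbb E[X\mid y]-\alpha y)/(1-\alpha^2)$, where $X\sim\mu K$. Introduce

$$\sigma=\frac{\sqrt{1-\alpha^2}}\alpha,\qquad\theta=\log\frac1\sigma,\qquad u=\frac{y-\alpha y_0}{\sqrt{1-\alpha^2}}.$$

Direct substitution gives $\mathrm du/\mathrm d\theta=(\mathbb E[X\mid y]-y_0)/\sigma$. With $\mathcal G(u,\zeta)=e^{\langle u,\zeta\rangle-|\zeta|^2/2}$, this reads

$$\frac{\mathrm du}{\mathrm d\theta}=\nabla\log\widetilde S_\sigma(u),\qquad\widetilde S_\sigma(u)=\int_{-1/b}^{1/b}|r|^p\int\mathcal G\Big(u,\frac{z-y_0}\sigma\Big)K(x_r,\mathrm dz)\,\mathrm dr.\tag{14}$$

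The function $\log\widetilde S_\sigma$ is convex. Without the perturbation, the same integral would be

$$S_\sigma(u)=\sigma^{p+1}\int_{|r|\le1/(b\sigma)}|r|^pe^{r\langle u,\mathbf e\rangle-r^2/2}\,\mathrm dr.$$

*Step 3: the unperturbed flow expands.* Let $\sigma\le\sigma_1$, so that $1/(b\sigma)\ge2b$. Write $\mathbb E_u$ for expectation under the normalized integrand of $S_\sigma(u)$. Symmetry and Markov's inequality give

$$S_\sigma(u)\ge S_\sigma(0)\ge\sigma^{p+1}A/2,\qquad\mathbb E_0r^2\ge p+1-\frac{b^2}{(2b)^2}=p+\frac34.$$

With $t=\langle u,\mathbf e\rangle$, we have $\mathbb E_ur^2=\mathbb E_0[r^2\cosh tr]/\mathbb E_0\cosh tr$. Both $r^2$ and $\cosh tr$ increase with $|r|$, so $\mathbb E_ur^2\ge\mathbb E_0r^2$.

For $|u|\le1/b$, the inequality $\cosh tr\le e^{r^2/(2b^2)}$ gives $\mathbb E_ur^2\le Cb$. The inequality $|\sinh z|\le|z|\cosh z$ then gives $|\mathbb E_ur|\le Cb|u|$. Hence there is a universal $c_0\in(0,1]$ such that

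$$\nabla^2\log S_\sigma(u)=\operatorname{Var}_u(r)\,\mathbf e\mathbf e^\top,\qquad\operatorname{Var}_u(r)\ge p,\qquad\text{for }|u|\le c_0/b.\tag{15}$$

On the same set, $|\nabla S_\sigma|/S_\sigma\le C\sqrt b$ and $\|\nabla^2S_\sigma\|/S_\sigma\le Cb$.

*Step 4: the perturbation is small.* Let $\kappa=1+1/b$. For $|u|\le1/b$ and $j=0,1,2$,

$$\|\nabla_\zeta\nabla_u^j\mathcal G(u,\zeta)\|\le C(1+|\zeta|)^3e^{|\zeta|/b-|\zeta|^2/2}\le Cb^{3/2}e^{-|\zeta|^2/(2\kappa^2)}.$$

The second inequality uses $|\zeta|/b\le|\zeta|^2/(8b)+2/b$, the bound $(1+|\zeta|)^3\le Cb^{3/2}e^{|\zeta|^2/(8b)}$, and $\kappa^{-2}\le1-1/(2b)$. Integrating along the segment from $x_r$ to $z$ gives, for $\sigma\le\sigma_1$,

$$\frac{\|\nabla^j\widetilde S_\sigma(u)-\nabla^jS_\sigma(u)\|}{S_\sigma(u)}\le E(\sigma):=\frac{Cb^{3/2}W(\kappa\sigma)}{A\,\sigma^{p+2}}.$$

Since $\kappa^{p+2}\le e$, equation (13) yields

$$\int_{\sigma_2}^\infty E(\sigma)\,\frac{\mathrm d\sigma}\sigma\le\frac{Cb^{5/2}\epsilon}{\sigma_2}\le\frac\eta b,\tag{16}$$

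once $C_1$ is large enough. The function $\sigma^{p+2}E(\sigma)$ is nondecreasing. So (16) also gives $E(\sigma)\le(p+2)\eta/b\le\eta$ for $\sigma\ge\sigma_2$.

Take $\eta\le1/2$. Using $\nabla S_\sigma(0)=0$, the quotient rule and Step 3, we obtain

$$|\nabla\log\widetilde S_\sigma(0)|\le2E(\sigma),\qquad\|\nabla^2\log\widetilde S_\sigma(u)-\nabla^2\log S_\sigma(u)\|\le CbE(\sigma),\tag{17}$$

for $\sigma\in[\sigma_2,\sigma_1]$ and $|u|\le c_0/b$.

*Step 5: an expanding trajectory.* Let $\theta_i=\log(1/\sigma_i)$. Solve (14) backwards from $u(\theta_2)=0$. Convexity gives

$$\langle u,\nabla\log\widetilde S_\sigma(u)\rangle\ge-|u|\,|\nabla\log\widetilde S_\sigma(0)|.$$

By (16) and (17), $|u(\theta)|\le2\eta/b$ throughout $[\theta_1,\theta_2]$. For $\eta\le c_0/2$, estimates (15) and (17) hold along this trajectory.

Its tangent process $J$, with $J(\theta_1)=\mathbf I$, therefore solves

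$$J'=\big(a(\theta)\,\mathbf e\mathbf e^\top+R(\theta)\big)J,\qquad a(\theta)\ge p,\qquad\int_{\theta_1}^{\theta_2}\|R\|\,\mathrm d\theta\le C\eta\le\frac14,$$

where the last inequality fixes $\eta$. The solution $J_0$ with $R=0$ has norm $e^{\int a}$. Comparing the Picard series term by term gives

$$\|J-J_0\|\le e^{\int a}\big(e^{\int\|R\|}-1\big).$$

Thus $\|J(\theta_2)\|\ge\frac12(\sigma_1/\sigma_2)^p$.

Returning from $u$ to $y$ multiplies the Jacobian by $\alpha_2\sigma_2/(\alpha_1\sigma_1)\ge\sigma_2/\sigma_1$, where $\alpha_i$ corresponds to $\sigma_i$. We conclude that

$$\mathcal T\ge\frac12\Big(\frac{\sigma_1}{\sigma_2}\Big)^{b-4}\ge\frac12\Big(\frac c{b^6\epsilon}\Big)^{b-4}.\qquad\blacksquare$$

## E The Proofs of the Remaining Lower Bounds

**Proof of Proposition 1.** For data uniform on $\{a,-a\}$, the velocity is $(y-D_\sigma(y))/\sigma$, where

$$D_\sigma(y)=a\,\frac{\nu((y-a)/\sigma)-\nu((y+a)/\sigma)}{\nu((y-a)/\sigma)+\nu((y+a)/\sigma)}.$$

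Since $\nu$ is even, the origin is fixed and $\nabla D_\sigma(0)=-\sigma^{-1}a\,\nabla\log\nu(a/\sigma)^\top$. A tangent vector parallel to $a$ stays parallel to $a$. Its length $j$ satisfies

$$\frac{\mathrm d\log j}{\mathrm d\sigma}=\frac{1+\langle\nabla\log\nu(a/\sigma),a/\sigma\rangle}\sigma=\frac{\mathrm d}{\mathrm d\sigma}\log\frac\sigma{\nu(a/\sigma)}.$$

From $\sigma=1$ to $\sigma=\epsilon$, it is therefore multiplied by $\epsilon\,\nu(a)/\nu(a/\epsilon)$. Now

$$\int_{\mathbb B}\nu(a)\,\mathrm da=\frac12,\qquad\int_{\mathbb B}\nu(a/\epsilon)\,\mathrm da\le\epsilon^d.$$

Hence some nonzero $a\in\mathbb B$ has $\nu(a)/\nu(a/\epsilon)\ge\frac12\epsilon^{-d}$. ∎

**Proof of Theorem 3.** We bound the growth of mutual information by $4L_t$. For Gaussian channels, the identity in Step 2 reduces to the formula of Guo et al. (2005). Abbreviate $u_x=u_t(y\mid x)$ and $s_x=\nabla\log p_t(y\mid x)$.

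*Step 1: two-point data.* Fix $t$, $y$ and $x,x'\in\mathbb B$. Since the densities are positive, we can choose $\mu$ on $\{x,x'\}$ whose posterior at $(t,y)$ is uniform. For this $\mu$,

$$\nabla v_t^\mu(y)=\tfrac12(\nabla u_x+\nabla u_{x'})+\tfrac14(u_x-u_{x'})(s_x-s_{x'})^\top.$$

Point masses show that $\|\nabla u_x\|\le L_t$. Hence

$$|\langle u_x-u_{x'},s_x-s_{x'}\rangle|\le8L_t.\tag{18}$$

*Step 2: the growth of information.* Let $X$ be uniform on a maximal subset of $\mathbb B$ with pairwise distances greater than $4\epsilon$. Its size $n$ is at least $(4\epsilon)^{-d}$. Given $X$, let $Y_t\sim p_t(\cdot\mid X)$. Let $q$ be the density of $Y_t$, and let $w_x$ be the posterior weights.

The conditional entropy $\mathsf H(X\mid Y_t)$ is the integral of $\mathcal E=-q\sum_xw_x\log w_x$. The continuity equations give

$$\partial_t\mathcal E=\nabla\cdot\Big(q\sum_xw_xu_x\log w_x\Big)-q\sum_xw_x\langle u_x,\nabla\log w_x\rangle.$$

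Since $\nabla\log w_x=s_x-\sum_{x'}w_{x'}s_{x'}$, the last sum equals

$$\frac12\sum_{x,x'}w_xw_{x'}\langle u_x-u_{x'},s_x-s_{x'}\rangle.$$

By (18), it is at most $4L_t$.

The field under the divergence has norm at most $(\max_xC_x)(1+|y|)\,q\log n$. Integrate in time, and in space against a smooth cutoff at radius $r$ with gradient $O(1/r)$. The divergence term tends to zero as $r\to\infty$, by dominated convergence. Thus

$$I(X;Y_1)-I(X;Y_0)\le4\int_0^1L_t\,\mathrm dt.$$

*Step 3: the endpoints.* The assumption on $p_0$ gives $I(X;Y_0)\le1$. By Markov's inequality, rounding $\mathcal D(Y_1)$ to the nearest point of the separated set recovers $X$ with probability at least $3/4$. Fano's inequality gives $I(X;Y_1)\ge\frac34\log n-\log2$. Therefore

$$\int_0^1L_t\,\mathrm dt\ge\frac3{16}\,d\log\frac1{4\epsilon}-\frac{1+\log2}4\ge\frac3{16}\,d\log\frac1{4\epsilon}-\frac12.\qquad\blacksquare$$
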